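# Replacing Subproofs in Condensed Detachment: An Exact Criterion and Its Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wernhard and Bibel showed that subproofs of a condensed detachment proof can be replaced by a proof whose most general theorem subsumes all their in-place theorems. This condition is not necessary, and a shared lemma can have exponentially many in-place theorems. We extend it to a necessary and sufficient condition that is graded by a *degree*, their condition being exactly degree 0. Suppose that the proof is given as a DAG with its lemma formulas, and the replacing proofs with their most general theorems. Then degree at most $k$ is decidable in time $\ell^{O(k+1)}$, where $\ell$ is the input length. In particular, C-regularity of a proof given in this form is decidable in polynomial time. Already for Łukasiewicz's single axiom, every degree occurs, the exponent must grow linearly with $k$, and the problem without a degree bound is EXPTIME-complete.

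## 1 Introduction

Automated provers often return proofs that are much longer than necessary. A natural remedy is to exchange subproofs for smaller ones. This is harmless if the new subproof proves the old lemma. A proof, however, rarely uses its lemmas in full generality, so a weaker or even quite different lemma may serve as well. Whether it does is a global property of the proof.

Wernhard and Bibel [15, Sect. 4] gave a global criterion for proofs by condensed detachment. They associate with each occurrence of a subproof its *in-place theorem* (IPT), the instance of its lemma that is used there. By their replacement theorem, any proof of all these instances can be put in place of the occurrences. This theorem underlies their notions of C-reduction and C-regularity. It reappears in the journal version [16, Theorem 45], and regularity tests are part of the system CD Tools [14].

Two questions remain. Which correct replacements does the criterion miss? And can it be evaluated without unfolding the proof into a tree, which may be exponentially larger?

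We answer both by counting the detachment steps that have to be revised to accommodate a replacement. We call this number the *degree*. A replacement is correct if and only if its degree is finite, and the IPT condition says that the degree is 0. These two facts are elementary. The main result is a size bound: at degree $k$, the revised steps and all steps depending on them can be justified with formulas of DAG size $\ell^{O(k+1)}$, however often lemmas are reused. Here $\ell$ is the length of an input that lists the old proof with its formulas and the formulas of the replacing proofs. The bound yields a decision procedure, which is polynomial for each fixed degree. To our knowledge, no polynomial bound was known even for degree 0. An unconditional lower bound shows that the exponent is optimal up to a constant factor.

Section 2 illustrates the two questions, and Sect. 3 sets up the formal basis. The replacement theorem and its consequences for regularity follow in Sect. 4, the lower bounds in Sect. 5. Section 6 concludes. Proofs are collected in Appendix A.

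## 2 Relating Lemmas to Their Uses

Łukasiewicz [9] showed that all classical implicational tautologies follow by substitution and detachment from the axiom

$$\text{Ł} \;=\; ((p\to q)\to r)\to((r\to p)\to(s\to p)).$$

Meredith's version of the proof [11] contains the lemma $((p\to q)\to r)\to(q\to r)$. Its last step uses this lemma as both premises to obtain *Simp*, that is, $r\to(q\to r)$. The IPT of the minor premise is the lemma itself.

Now replace the minor premise by a proof of $(u\to v)\to(u\to v)$. The step still yields *Simp*, although the new lemma is not even unifiable with the IPT. According to [15, Table 1], the old lemma requires tree size 9 and the new one only 8. The exchange thus saves a step at a position where the IPT criterion can save none. In our terminology it has degree 1.

For the second question, write $[t]$ for $t\to t$. Let $d_0$ have the most general theorem $[x]$, and let $f$ have the most general theorem

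$$[x\to x]\to([x\to(x\to x)]\to[x]).$$

Obtain $d_{i+1}$ from $f$ by two detachments with minor premise $d_i$. Then $d_n$ is a DAG with $O(n)$ nodes and lemmas of constant size. Its $2^n$ uses of $d_0$ have pairwise different IPTs. Large gaps between DAG and tree size also arise in practice: a Prover9 proof in [15, Table 2] has 94 steps as a DAG and 304,890 as a tree.

## 3 Labelings and Presentations as a Formal Basis

We use the framework of [15, 16] but omit the provability predicate.

**Notation.** *Formulas* are terms over a fixed finite signature that contains the binary symbol $\to$. Its maximal arity is $a\geq2$. We write $\mathrm{Inst}(t)$ for the set of substitution instances of $t$, and $t|_p$ for the subterm at position $p$. The *size* $\|t\|$ of a term or set of terms is its number of distinct subterms. Formulas are stored as minimal DAGs, on which unification and matching take polynomial time [13].

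### 3.1 Proof Structures and Their Formulas

A *D-term* is either primitive or of the form $\mathsf D(d_1,d_2)$, where $d_1$ proves the major and $d_2$ the minor premise. A finite *axiom assignment* maps primitive D-terms to formulas.

**Definition 1.** A *labeling* of a D-term $d$ maps each position $p$ of $d$ to a formula $\lambda(p)$ such that every leaf receives an instance of its axiom, and $\lambda(p.1)=\lambda(p.2)\to\lambda(p)$ at every inner position.

Labelings correspond to the unifiers of the pairings in [15]. If there is a labeling, there is a most general one. Its value at $p$ is the IPT, $\mathit{Ipt}(d,p)$. Its value at the root is the *most general theorem* (MGT), $\mathit{Mgt}(d)$. Both are determined up to renaming. We say that $d$ *proves* $G$ if $G$ is the root label of a labeling of $d$. Equivalently, $\mathit{Mgt}(d)$ is defined and subsumes $G$.

**Definition 2.** A *presentation* of $d$ is a rooted DAG that unfolds to $d$, annotated as follows. Its nodes are called *lines*, and $d_v$ is the D-term of line $v$.

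- A leaf $v$ carries its axiom $M_v$.
- A line $v$ with premises $v_1,v_2$ carries a formula $S_v=A_v\to M_v$ such that $S_v\in\mathrm{Inst}(M_{v_1})$ and $A_v\in\mathrm{Inst}(M_{v_2})$.

The presentation is *principal* if each $S_v$ is $\mathit{Ipt}(d_v,1)$. The *canonical* presentation is the principal one on the minimal DAG of $d$.

In a principal presentation, $M_v=\mathit{Mgt}(d_v)$, and $S_v$ is obtained from $M_{v_1}$ and $M_{v_2}$ by one unification. It is thus essentially a proof in Meredith's notation with a formula printed for every step.

**Definition 3.** The *local variables* of $v$ are the variables of $A_v$ that do not occur in $M_v$. A substitution $\sigma$ is *generic* for $v$ if it maps the local variables of $v$ to pairwise distinct variables that do not occur in $M_v\sigma$.

A generic substitution adapts a step to an instance of its conclusion and makes no further commitment.

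### 3.2 Replacements and Their Degree

A *replacement* in a presentation assigns to each line $w$ of a set $R$ a D-term, supplied together with its MGT $F_w$. Different lines may receive different D-terms.

The *pruned DAG* is obtained by deleting the edges from the lines in $R$ to their premises, and then all unreachable lines. Its leaves are called *end lines* and its other nodes *inner lines*. For an end line $w\notin R$ we put $F_w=M_w$. The pruned DAG unfolds to the *pruned tree*. Inserting the assigned D-terms into this tree gives the *result* $d'$ of the replacement.

**Definition 4.** Let $X$ be a set of inner lines. An *$X$-labeling* maps the positions of the pruned tree to formulas such that, for each position $p$ with line $v$:

1. if $v$ is an end line, then $\lambda(p)\in\mathrm{Inst}(F_v)$;
2. if $v$ is an inner line, then $\lambda(p.1)=\lambda(p.2)\to\lambda(p)$;
3. if $v$ is an inner line outside $X$, then $\lambda(p.1)=S_v\sigma$ for some $\sigma$ that is generic for $v$.

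The set $X$ is *admissible* for a goal formula $G$ if some $X$-labeling has root label $G$. The *degree* of the replacement for $G$ is the least cardinality of an admissible set, or $\infty$ if there is none.

The lines in $X$ may be revised freely, and differently at each occurrence. All other lines must be used as in the old proof. The degree counts lines of the DAG, so a single revised line may affect exponentially many positions.

## 4 Replacing Subproofs with Bounded Degree

Admissibility of $X$ for $G$ can be tested in one pass over the pruned DAG, from the end lines to the root $r$.

**Procedure Revise.** At an end line $v$, put $M'_v=F_v$. At an inner line $v$, do the following.

1. If $v\notin X$, let $A\to M$ be $S_v$. If $v\in X$, let $A$ and $M$ be two new variables.
2. Using separate fresh copies of $M'_{v_1}$ and $M'_{v_2}$, compute a most general unifier $\mu$ of the equations $(A\to M)=M'_{v_1}$ and $A=M'_{v_2}$. Reject if there is none.
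3. Reject if $v\notin X$ and $\mu$ is not generic for $v$.
4. Put $A'_v=A\mu$ and $M'_v=M\mu$.

Finally, accept if and only if $G\in\mathrm{Inst}(M'_r)$.

The obvious estimate allows the formula size to double at each line. The following theorem shows that the test in step 3 prevents this. Let $n$ be the number of lines, let $m$ be the maximal size of $G$ and of all $M_v$, $S_v$ and $F_w$, and put $N=nm$.

**Theorem 5.** *Consider a presentation of $d$, a replacement in it with result $d'$, and a goal $G$.*

*(i) The D-term $d'$ proves $G$ if and only if the degree is finite.*

*(ii) Let the presentation be principal and $G=\mathit{Mgt}(d)$. Then the degree is $0$ if and only if $\mathit{Ipt}(d,p)\in\mathrm{Inst}(F_w)$ for every position $p$ of the pruned tree whose line $w$ is in $R$.*

*(iii) Revise accepts if and only if $X$ is admissible. If every path contains at most $k$ members of $X$, then all formulas $A'_v,M'_v$ that it produces have size at most*

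$$N\,(20a^2N^3)^{k+1},$$

*and it runs in time $N^{O(k+1)}$.*

*(iv) Whether the degree is at most $k$ is decidable in time $N^{O(k+1)}$.*

The replacement theorem of [15, 16] follows from (i) and (ii) by taking the tree of $d$ as the DAG and assigning the same D-term to pairwise incomparable positions. Even under its hypothesis, part (iii) gives more: the formulas $A'_v,M'_v$ form a polynomial-size presentation of the pruned DAG with the $F_w$ as axioms. On a tree, exchanging a minor premise without changing the conclusion of that step has degree at most 1. This covers the first example of Sect. 2 and the individual steps of the n-simplification of [15].

Part (i) is a form of the compositionality of MGTs; compare Wernhard and Zombori [17, Proposition 4]. The proof of (iii) borrows an idea from the polynomial-time checking of Herbrand equalities in programs [12, 2] (see also [1]). There, requirements are propagated backwards along all paths, and each irredundant equation eliminates a variable. Our requirements are matching conditions, whose patterns bring new variables on each of exponentially many paths. The additional step is to bound a common solution *linearly* in the size of the patterns (Lemma A.3). This linearity keeps the exponent linear in $k$.

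We now turn to proof size. The *compacted size* of a D-term is its number of distinct compound subterms. Let $\mathrm{Sub}(e)$ be the set of compound strict subterms of $e$. The compaction orderings $e\geq_{\mathrm c}e'$ and $e>_{\mathrm c}e'$ mean $\mathrm{Sub}(e)\supseteq\mathrm{Sub}(e')$ and $\mathrm{Sub}(e)\supsetneq\mathrm{Sub}(e')$, respectively. Write $d[e\mapsto e']$ for the result of replacing all occurrences of a compound subterm $e$.

By [15, Sect. 4], this operation does not increase the compacted size if $e\geq_{\mathrm c}e'$. If $e>_{\mathrm c}e'$, it strictly decreases the sum of the compacted sizes of all distinct subterms. The first condition cannot be weakened without looking at the context.

**Proposition 6.** *If $e$ is compound and $e\not\geq_{\mathrm c}e'$, then there is a D-term $d$ whose compacted size is smaller than that of $d[e\mapsto e']$.*

We therefore keep the structural condition of C-reduction and relax its condition on formulas.

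**Definition 7.** Let $\mathit{Mgt}(d)$ be defined and let $e$ be a subterm of $d$. The D-term $d[e\mapsto e']$ is obtained by *$C_k$-reduction* if $e>_{\mathrm c}e'$, $\mathit{Mgt}(e')$ is defined, and replacing the line $e$ by $e'$ in the canonical presentation has degree at most $k$ for $\mathit{Mgt}(d)$. If no such reduction applies, $d$ is *$C_k$-regular*.

**Corollary 8.** *$C_0$-reduction is the C-reduction of [15]. The result of a $C_k$-reduction of $d$ proves $\mathit{Mgt}(d)$ and has no larger compacted size, and $C_k$-reduction terminates. Given the axiom assignment and the canonical presentation of $d$, of total length $\ell$, one can find a $C_k$-reduction or establish $C_k$-regularity in time $\ell^{O(k+1)}$.*

In particular, C-regularity is decidable in polynomial time for such inputs.

## 5 Lower Bounds for Łukasiewicz's Axiom

Could a better procedure recognize all correct replacements in polynomial time? We exclude this for the axiom studied in [15] and a very restricted kind of replacement.

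An *Ł-instance* consists of the canonical presentation of a D-term $d$ over the single axiom Ł, a subterm $e$ of $d$, and a compound strict subterm $e'$ of $e$. The line $e$ is to be replaced by $e'$, and the goal is $\mathit{Mgt}(d)$. Note that $e>_{\mathrm c}e'$.

**Theorem 9.**

*(i) Every $k\geq0$ is the degree of an Ł-instance.*

*(ii) For all $k\geq1$ and $b\geq2$ there is an Ł-instance of degree at most $k+1$, with $O(kb)$ lines and formulas of size $O(b)$, such that every presentation of its result contains a formula of size at least $b^k$.*

*(iii) For every sufficiently large fixed $k$, no deterministic multitape Turing machine that runs in time $O(\ell^{k/7})$ on inputs of length $\ell$ accepts all Ł-instances of degree at most $k$ and rejects all those of infinite degree.*

*(iv) Deciding for an Ł-instance whether $d[e\mapsto e']$ proves $\mathit{Mgt}(d)$ is EXPTIME-complete.*

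By (i), each degree admits reduction steps that the previous one misses. By (ii) and (iii), the exponents in Theorem 5 have the right order. Part (iii) applies to *every* sound replacement test that covers degree $k$, and it needs no unproved complexity assumption.

The proof simulates machines by iterated unification, following the approach used for ML typability by Mairson [10] and by Kfoury, Tiuryn and Urzyczyn [8]. In addition, we have to work over one fixed axiom, keep all formulas small before the replacement, and control the degree.

## 6 Conclusion

The IPT criterion is the lowest level of a strict hierarchy that exhausts the correct replacements. For proofs given with their formulas, each level is decidable in polynomial time, while the union of the levels is not.

Our bounds concern one simultaneous replacement. Formula growth may accumulate over a sequence of reductions, and we do not claim that a C-regular normal form can be computed in polynomial time. This question remains open, as does the practical benefit of small positive degrees on machine-generated proofs.

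## References

1. Gulwani, S., Necula, G.C.: A polynomial-time algorithm for global value numbering. In: SAS 2004.
2. Gulwani, S., Tiwari, A.: Assertion checking unified. In: VMCAI 2007.
3. Hartmanis, J., Stearns, R.E.: On the computational complexity of algorithms. Trans. AMS 117, 285–306 (1965).
4. Hennie, F.C., Stearns, R.E.: Two-tape simulation of multitape Turing machines. J. ACM 13, 533–546 (1966).
5. Hindley, J.R.: The principal type-scheme of an object in combinatory logic. Trans. AMS 146, 29–60 (1969).
6. Hindley, J.R., Meredith, D.: Principal type-schemes and condensed detachment. J. Symb. Log. 55, 90–105 (1990).
7. Hopcroft, J.E., Ullman, J.D.: Introduction to Automata Theory, Languages, and Computation. Addison-Wesley (1979).
8. Kfoury, A.J., Tiuryn, J., Urzyczyn, P.: An analysis of ML typability. J. ACM 41, 368–398 (1994).
9. Łukasiewicz, J.: The shortest axiom of the implicational calculus of propositions. Proc. Royal Irish Acad. A 52, 25–33 (1948).
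10. Mairson, H.G.: Deciding ML typability is complete for deterministic exponential time. In: POPL 1990, 382–401.
11. Meredith, C.A., Prior, A.N.: Notes on the axiomatics of the propositional calculus. Notre Dame J. Formal Log. 4, 171–187 (1963).
12. Müller-Olm, M., Rüthing, O., Seidl, H.: Checking Herbrand equalities and beyond. In: VMCAI 2005, 79–96.
13. Paterson, M.S., Wegman, M.N.: Linear unification. J. Comput. Syst. Sci. 16, 158–167 (1978).
14. Wernhard, C.: CD Tools – condensed detachment and structure generating theorem proving (system description). arXiv:2207.08453 (2022).
15. Wernhard, C., Bibel, W.: Learning from Łukasiewicz and Meredith: Investigations into proof structures (extended version). arXiv:2104.13645 (2021).
16. Wernhard, C., Bibel, W.: Investigations into proof structures. J. Autom. Reason. 68 (2024). arXiv:2304.12827.
17. Wernhard, C., Zombori, Z.: Mathematical knowledge bases as grammar-compressed proof terms: Exploring Metamath proof structures. arXiv:2505.12305 (2025).

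## A Proofs of the Claims

### A.1 Material for Section 4

We use two standard facts about a finite unifiable set $E$ of equations with most general unifier $\mu$.

**(U1)** *If both sides of each equation are subterms of members of a finite set $\mathcal T$, then $\|\mathcal T\mu\|\leq\|\mathcal T\|$.*

Indeed, Robinson's algorithm repeatedly applies a binding $x\mapsto t$, where $t$ is a subterm of the current set and does not contain $x$. Every subterm after such a step is the image of a subterm before it.

**(U2)** *If $E$ has at most $K$ variables, then a subset of at most $K$ equations has the same unifiers.*

To find it, process the equations in turn and keep those that the current most general unifier does not solve. Each equation kept eliminates a variable.

#### Correctness of Revise

Fix a presentation, a replacement and a set $X$. For a line $v$ of the pruned DAG, let $W_v$ be the set of root labels of the $X$-labelings of the tree unfolded from $v$. These sets are closed under renaming. Since the conditions of Definition 4 are local, we have:

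- **(W1)** For an end line, $W_v=\mathrm{Inst}(F_v)$.
- **(W2)** For $v\in X$, $t\in W_v$ if and only if $(t'\to t)\in W_{v_1}$ for some $t'\in W_{v_2}$.
- **(W3)** For an inner line $v\notin X$, $t\in W_v$ if and only if $t=M_v\sigma$ for some generic $\sigma$ with $S_v\sigma\in W_{v_1}$ and $A_v\sigma\in W_{v_2}$.

Every substitution on the variables of $M_v$ has a generic extension. Hence (W3) implies:

- **(W4)** If $v\notin X$ is an inner line and $\mathrm{Inst}(M_{v_i})\subseteq W_{v_i}$ for $i=1,2$, then $W_v=\mathrm{Inst}(M_v)$.

This also justifies the remark on degree 1 after Theorem 5: let $X$ consist of the step whose minor premise is exchanged.

**Lemma A.1.** *If Revise produces $M'_v$, then $W_v=\mathrm{Inst}(M'_v)$. If it rejects at $v$ in step 2 or 3, then $W_v=\emptyset$.*

*Proof.* We use induction on the lines. End lines are covered by (W1). Lines in $X$ are covered by (W2) and the definition of a most general unifier.

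Let $v\notin X$ be an inner line. By induction, the two membership conditions in (W3) hold exactly when $\mu$ exists and $\sigma$ agrees with some $\mu\theta$ on the variables of $S_v$.

Suppose that $\mu\theta$ is generic. Then the terms $z\mu$, for local variables $z$, are pairwise distinct variables. None of them occurs in $M_v\mu$, since otherwise $z\mu\theta$ would occur in $M_v\mu\theta$. So $\mu$ is generic. This proves the claim on rejection, and the inclusion $W_v\subseteq\mathrm{Inst}(M_v\mu)$ is immediate.

Conversely, let $\mu$ be generic and $t=M_v\mu\theta$. Redefine $\theta$ on the variables $z\mu$ so that it maps them to distinct new variables. This leaves $t$ unchanged and makes $\mu\theta$ generic. Thus $t\in W_v$. ∎

#### Formulas Along Paths

Fix a line $v$, and write $v/p$ for the line reached from $v$ along position $p$. For every position $p$ of $d_v$ we define a formula $T_p\in\mathrm{Inst}(M_{v/p})$, starting with $T_\epsilon=M_v$.

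Suppose that $u=v/p$ has premises and that $T_p=M_u\sigma_p$. Extend $\sigma_p$ from the variables of $M_u$ by mapping each local variable $z$ of $u$ to a new variable $z_p$. Put

$$T_{p.1}=S_u\sigma_p,\qquad T_{p.2}=A_u\sigma_p.$$

We call the $z_p$ *parameters*. Each subterm of $T_{p.i}$ is a subterm of $T_p$ or the image of a subterm of $S_u$. A path has at most $n$ lines, and therefore

$$\|T_p\|\leq nm=N. \tag{1}$$

Call the end lines and the members of $X$ *stop lines*. Let $Q_v$ be the set of positions at which a path from $v$ first meets a stop line.

**Lemma A.2.** *Let $v\notin X$ be an inner line, and let $\sigma$ be a substitution on the variables of $M_v$ whose values contain no parameter. Then $M_v\sigma\in W_v$ if and only if $T_p\sigma\in W_{v/p}$ for all $p\in Q_v$.*

*Proof.* Two generic substitutions that give the same instance of $M_u$ differ on $S_u$ only by a renaming. Since the sets $W$ are closed under renaming, (W3) may be tested with any one of them.

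Let $p$ be a proper prefix of a member of $Q_v$, and let $u=v/p$. Then $\sigma_p\sigma$ is generic for $u$, because no $z_p$ occurs in $T_p\sigma$. Thus $T_p\sigma\in W_u$ if and only if $T_{p.i}\sigma\in W_{u_i}$ for $i=1,2$. Apply this equivalence repeatedly, starting at $p=\epsilon$. ∎

#### Small Solutions of Matching Conditions

The bound in the next lemma does not depend on the number of conditions.

**Lemma A.3.** *Let $Y$ be a finite set of variables, and let $\mathcal F$ be a set of terms with $\sum_{F\in\mathcal F}\|F\|\leq s$. Let $(T_j,F_j)_{j\in J}$ be a finite nonempty family in which $F_j\in\mathcal F$, $\|T_j\|\leq B$, and all variables of $T_j$ are in $Y$. The $T_j$ may contain additional constants.*

*Call a substitution $\sigma$ on $Y$ a solution if $T_j\sigma\in\mathrm{Inst}(F_j)$ for every $j$. Then every solution is an instance of a solution $\sigma'$ with*

$$\|Y\sigma'\|\leq4a^2\,|Y|\,B^2s.$$

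*Proof.* **Part I. Describing a pattern by few positions.** Let $F\in\mathcal F$. For a position $u$ of $F$, let $\hat u$ be the least position with $F|_{\hat u}=F|_u$, comparing first by length and then lexicographically. Call $u$ *first* if $u=\hat u$. A prefix of a first position is first, since otherwise exchanging that prefix would give a smaller position of the same subterm.

Let $U_F$ consist of the root and all children of first positions. This set is prefix-closed and contains all first positions. It has at most $1+a(\|F\|-1)\leq a\|F\|$ members.

We claim that a term $t$ is an instance of $F$ if and only if both of the following hold:

- **(a)** At each first position where $F$ has a function symbol or constant, $t$ has the same symbol.
- **(b)** $t|_u=t|_{\hat u}$ for all $u\in U_F$.

Condition (a) ensures that the positions in (b) exist in $t$. Both conditions are clearly necessary.

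For sufficiency, let $\theta$ map each variable of $F$ to the subterm of $t$ at the first position of that variable. We show $t|_u=(F|_u)\theta$ for all first $u$, by induction on $F|_u$. For variables this is the definition. Otherwise the top symbols agree by (a). For each child $u.i$, condition (b) and the induction hypothesis give $t|_{u.i}=t|_{\widehat{u.i}}=(F|_{u.i})\theta$.

**Part II. Truncating a solution.** Let $P$ be the set of words obtained from a member of some $U_F$ by deleting a prefix of length less than $B$. Then $P$ is prefix-closed and $|P|\leq aBs$.

Let $\sigma$ be a solution. For $x\in Y$, form $x\sigma_0$ from $x\sigma$ by keeping the function symbols and constants at positions in $P$ and replacing each maximal remaining subterm occurrence by a new variable. All these new variables are distinct. Then $\sigma=\sigma_0\tau$ on $Y$ for some $\tau$.

Each node of $x\sigma_0$ is its root or a child of a kept node. Hence the terms in $Y\sigma_0$ together have at most

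$$|Y|(1+a|P|)\leq K:=2a^2|Y|Bs$$

nodes.

Every $T_j\sigma_0$ satisfies (a) for $F_j$. To see this, consider a position $u$ mentioned in (a). The term $T_j\sigma$ has the required symbol there. If $u$ is a nonvariable position of $T_j$, so does $T_j\sigma_0$. Otherwise $u=u'.w$, where $T_j|_{u'}$ is a variable $x$. The subterms along a path are distinct, so $|u'|<B$. Hence $w\in P$, and the symbol of $x\sigma$ at $w$ was kept.

**Part III. Restoring the equalities.** Let $E$ consist of the equations

$$(T_j\sigma_0)|_u=(T_j\sigma_0)|_{\hat u}\qquad(j\in J,\ u\in U_{F_j}),$$

where $\hat u$ refers to $F_j$. Since $\sigma$ is a solution, $\tau$ unifies $E$. Let $\mu$ be a most general unifier of $E$, and let $\sigma'$ be $\sigma_0\mu$ restricted to $Y$. Then $\sigma$ is an instance of $\sigma'$, and $\sigma'$ is a solution by Part I.

The set $E$ has at most $K$ variables. By (U2), $\mu$ is already a most general unifier of at most $K$ of its equations. Let $\mathcal T$ consist of $Y\sigma_0$ and one term $T_j\sigma_0$ for each of these equations, containing both its sides. Each such term adds at most $B$ subterms to those of $Y\sigma_0$. By (U1),

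$$\|Y\sigma'\|\leq\|\mathcal T\mu\|\leq K+KB\leq4a^2|Y|B^2s.\qquad∎$$

#### Proof of Theorem 5

**(i)** An $X$-labeling extends to a labeling of $d'$, since each inserted D-term proves all instances of its MGT. Conversely, a labeling of $d'$ restricts to an $X$-labeling when $X$ is the set of all inner lines.

**(ii)** Form the $T_p$ for the root $r$. They constitute a labeling of $d$. We show that it is most general. Given any labeling $\lambda$, we construct from the root downwards a substitution $\theta$ with $T_p\theta=\lambda(p)$ for all $p$.

At the root this is possible because $M_r=\mathit{Mgt}(d)$. Suppose that it has been achieved at an inner position $p$ with line $u$. Below $p$, the map $\lambda$ is a labeling of $d_u$. By principality, $\lambda(p.1)=S_u\tau$ for some $\tau$. Since $M_u\tau=\lambda(p)=M_u\sigma_p\theta$, the substitutions $\tau$ and $\sigma_p\theta$ agree on the variables of $M_u$. Setting $z_p\theta=z\tau$ for the local variables $z$ of $u$ gives the claim at $p.1$ and $p.2$.

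Thus $T_p=\mathit{Ipt}(d,p)$ up to renaming. If $r$ is an end line, (ii) is trivial. Otherwise apply Lemma A.2 with $X=\emptyset$, $v=r$ and the identity substitution. The conditions at end lines outside $R$ hold automatically. The remaining ones are those stated in (ii).

**(iii)** Every line of the pruned DAG is reachable from $r$. So $W_r$ is empty if some $W_v$ is empty, and correctness follows from Lemma A.1.

For the size bound, put $\kappa=5a^2N^3$. Let $v\notin X$ be an inner line for which $M'_v$ is produced. We first show that

$$\|M'_v\|\leq\kappa\,s^*,\qquad\text{where } s^*=\max_{p\in Q_v}\|M'_{v/p}\|. \tag{2}$$

Write $M'_v=M_v\sigma$, where $\sigma$ acts on the set $Y$ of variables of $M_v$ and its values contain no parameter. Regard the parameters as constants. By Lemmas A.1 and A.2, $\sigma$ is a solution of the family $(T_p,M'_{v/p})_{p\in Q_v}$.

This family has at most $n$ different patterns. In view of (1), Lemma A.3 applies with $B=N$, $|Y|\leq m$ and $s=ns^*$. It yields a solution $\sigma'$ of which $\sigma$ is an instance, with $\|Y\sigma'\|\leq4a^2N^3s^*$.

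The values of $\sigma'$ contain no parameter, because those of its instance $\sigma$ contain none. By Lemma A.2, $M_v\sigma'\in W_v=\mathrm{Inst}(M_v\sigma)$. Hence $M_v\sigma'$ and $M_v\sigma$ are instances of each other and have the same size. This size is at most $m+4a^2N^3s^*$, which proves (2).

For $v\in X$, (U1) gives

$$\|A'_v\to M'_v\|\leq3+\|M'_{v_1}\|+\|M'_{v_2}\|. \tag{3}$$

Let $k(v)$ be the maximal number of members of $X$ on a path starting at $v$. By induction on the lines,

$$\|M'_v\|\leq\begin{cases}m(4\kappa)^{k(v)}&\text{if } v \text{ is a stop line},\\ \kappa\,m(4\kappa)^{k(v)}&\text{otherwise}.\end{cases}$$

For end lines this holds by the choice of $m$. For lines that are not stop lines it follows from (2). For $v\in X$ we have $k(v_i)\leq k(v)-1$, so (3) gives the bound $3+2\kappa m(4\kappa)^{k(v)-1}\leq m(4\kappa)^{k(v)}$.

By (U1) again, every $A'_v\to M'_v$ has size at most

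$$\max(m,3)+2\kappa m(4\kappa)^k\leq N(4\kappa)^{k+1}.$$

Revise performs at most $n$ unifications and genericity tests, and one matching, on formulas within this bound. The time bound follows.

**(iv)** Run Revise for each of the at most $(n+1)^k$ sets $X$ with $|X|\leq k$. ∎

#### Proof of Proposition 6

Let $e=\mathsf D(e_1,e_2)$ and $d=\mathsf D(\mathsf D(e,e_1),e_2)$. The compacted size of $d$ is $|\mathrm{Sub}(e)|+3$. Choose $f\in\mathrm{Sub}(e')\setminus\mathrm{Sub}(e)$.

The result $d'=\mathsf D(\mathsf D(e',e_1),e_2)$ contains all members of $\mathrm{Sub}(e)$. It also contains the four distinct compound terms $f$, $e'$, $\mathsf D(e',e_1)$ and $d'$. Each of these contains $f$, so none belongs to $\mathrm{Sub}(e)$. ∎

#### Proof of Corollary 8

In the minimal DAG, the positions of the line $e$ are exactly the occurrences of $e$, and they are pairwise incomparable. By Theorem 5(ii), degree 0 therefore means that $\mathit{Mgt}(e')$ subsumes the IPTs of all these occurrences. Together with $e>_{\mathrm c}e'$, this is the definition of C-reduction.

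The claims on the result and on termination follow from Theorem 5(i) and the size properties quoted before Proposition 6.

If $e>_{\mathrm c}e'$, then $e'$ is primitive, or each of its two arguments is primitive or a subterm of $e$. There are thus $O(\ell^3)$ candidate pairs $(e,e')$. For each, $\mathit{Mgt}(e')$ is obtained by at most one unification of input formulas and has size $O(\ell)$ by (U1). Now apply Theorem 5(iv) to each pair. ∎

### A.2 Material for Section 5

In this section $\to$ is the only function symbol and Ł is the only axiom.

**Lemma A.4.** *Every theorem of intuitionistic implicational logic is, up to renaming, the MGT of a D-term over Ł.*

*Proof.* Hindley's converse principal type theorem [5, 6] states this for D-terms over the two axioms

$$\mathbf K=p\to(q\to p),\qquad \mathbf S=(p\to(q\to r))\to((p\to q)\to(p\to r)).$$

It suffices to obtain these two as MGTs over Ł. By [9], they are derivable by substitution and detachment. Moving the substitutions to the leaves gives D-terms whose MGTs subsume them. Since these MGTs are tautologies, it remains to show that no proper generalization of $\mathbf K$ or $\mathbf S$ is a tautology.

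The proper generalizations of $\mathbf K$ are $x$, $x\to y$ and $x\to(y\to z)$, and none is a tautology.

For $\mathbf S$, first consider a proper generalization with the same tree shape,

$$(p_1\to(q_1\to r_1))\to((p_2\to q_2)\to(p_3\to r_2)),$$

where variables written with different letters are distinct. Start by making all $p_i,q_i$ true and all $r_i$ false. One of the following changes applies and falsifies the formula.

- If $r_1\neq r_2$, make $r_1$ true.
- If $q_1\neq q_2$, make $q_1$ false.
- If $p_1\neq p_3$, make $p_1$ false.
- If $p_2\neq p_3$, make $p_2,q_1,q_2$ false.

In any other proper generalization, some variables stand for compound subterms of $\mathbf S$. Each such variable occurs only once, since $\mathbf S$ repeats no compound subterm. Substitute for each a term of the appropriate shape with distinct new variables. The result generalizes $\mathbf S$ and has its shape. Unlike $\mathbf S$, it has a variable with a single occurrence, so it is a proper generalization and hence not a tautology. The formula of which it is an instance is then not a tautology either. ∎

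#### Iterating a Relation

Write $\langle t_1,\dots,t_i\rangle$ for $t_1\to(t_2\to\cdots\to t_i)$, and recall that $[t]$ is $t\to t$. Equal tuples of the same length have equal components.

Every formula $B_1\to(\cdots\to(B_i\to[t]))$ with $i\geq0$ is an intuitionistic theorem. By Lemma A.4 we may fix a D-term that has it as MGT. We call such a fixed D-term a *gadget*. We use the following four.

| Gadget | MGT |
|---|---|
| $\mathsf{start}$ | $[\langle x,x,h\rangle]$ |
| $\mathsf{ext}$ | $[\langle x,y,h\rangle]\to([\langle y,z\rangle]\to[\langle x,z,\langle y,h\rangle\rangle])$ |
| $\mathsf{hide}$ | $[\langle x,y,h\rangle]\to[\langle x,y\rangle]$ |
| $\mathsf{any}$ | $z\to[\langle x,y\rangle]$ |

Let $e'$ be a further gadget, with an MGT $[\langle s,s'\rangle]$. It is compound, since this formula is not a variant of Ł. It represents the relation $\rho$ that consists of all pairs $(s\theta,s'\theta)$.

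Obtain $e$ from $e'$ by applying $\mathsf D(\mathsf{any},\cdot)$ until the result is larger than each of the finitely many gadgets in use. Then $\mathit{Mgt}(e)=[\langle x,y\rangle]$. For $b\geq2$ and $k\geq0$, define

$$e_0=e,\qquad c_{j,0}=\mathsf{start},\qquad c_{j,i+1}=\mathsf D(\mathsf D(\mathsf{ext},c_{j,i}),e_j),\qquad e_{j+1}=\mathsf D(\mathsf{hide},c_{j,b}),$$

where $0\leq i<b$ and $0\leq j<k$. Finally, let $d=\mathsf D(f,e_k)$. The D-term $f$ will be chosen below. It will not contain $e$, and its MGT will have the form $[\langle t,t'\rangle]\to G$, so that $\mathit{Mgt}(d)=G$.

The D-term $e$ occurs only where the construction inserts it. It is too large to occur in a gadget. Moreover, none of the left arguments $\mathsf{ext}$, $\mathsf D(\mathsf{ext},c_{j,i})$, $\mathsf{hide}$ and $f$ equals $\mathsf{any}$, since their MGTs have compound antecedents.

Thus $(d,e,e')$ is an Ł-instance. Its result $d'$ is built in the same way from $e'_0=e'$, with intermediate terms $c'_{j,i}$ and $e'_j$. Put $H_0=h$ and $H_{i+1}=\langle x_i,H_i\rangle$.

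**Lemma A.5.**

*(a) We have $\mathit{Mgt}(e_j)=[\langle x,y\rangle]$ and $\mathit{Mgt}(c_{j,i})=[\langle x_0,x_i,H_i\rangle]$. Among the lines of $d$ that properly contain $e$, only $e_1,\dots,e_k$ and possibly the root have local variables.*

*(b) The D-term $e'_j$ proves exactly the formulas $[\langle t,t'\rangle]$ with $(t,t')\in\rho^{b^j}$. The D-term $c'_{j,i}$ proves exactly the formulas $[\langle x_0,x_i,H_i\rangle]\theta$ in which consecutive members of $x_0\theta,\dots,x_i\theta$ are related by $\rho^{b^j}$.*

*(c) If $d'$ proves $G$, then the set $X$ of lines that properly contain $e$ and have local variables is admissible.*

*Proof.* The MGTs in (a) and the descriptions in (b) follow by induction along the construction. The gadget $\mathsf{start}$ supplies a chain of length 0. The gadget $\mathsf{ext}$ appends one pair and records the previous endpoint. The gadget $\mathsf{hide}$ keeps only the two endpoints of a chain of length $b$. In $d$ the appended pairs are unconstrained, while in $d'$ they range over $\rho^{b^j}$.

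The minor premise formula of $\mathsf D(\mathsf{ext},c_{j,i})$ is $[\langle x_0,x_i,H_i\rangle]$, and that of $c_{j,i+1}$ is $[\langle x_i,x_{i+1}\rangle]$. In both cases all its variables reappear in the conclusion. This completes (a).

For (c), take a labeling of $d'$ with root label $G$, and let $\lambda$ be its restriction to the pruned tree. Since $\mathit{Mgt}(e')$ is an instance of $\mathit{Mgt}(e)$, the map $\lambda$ also extends to a labeling of $d$. We show by induction that $\lambda(p)\in W_u$ for each position $p$ with line $u$.

For $u=e$ this is (W1). If $u$ does not contain $e$, then $W_u=\mathrm{Inst}(M_u)$ by (W1) and (W4), and the claim follows from $M_u=\mathit{Mgt}(d_u)$. For $u\in X$ use (W2). In the remaining case, $\lambda(p.1)=S_u\sigma$ for some $\sigma$ by principality. This $\sigma$ is generic because $u$ has no local variables, so (W3) applies. ∎

#### Proof of Theorem 9(i) and (ii)

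**(i)** Take $b=2$ and $\mathit{Mgt}(e')=[\langle x,x\rangle]$, so that $\rho$ is equality. Let $f$ be a gadget with MGT $[\langle x,x\rangle]\to[x]$. Then $d'$ proves $G=[x]$, and the root has no local variable. By Lemma A.5(c), the degree is at most $k$.

Suppose that an admissible set $X$ omits some $e_{j+1}$. At a position $p$ of this line, an $X$-labeling satisfies

$$\lambda(p.2)=[\langle x_0,x_2,H_2\rangle]\sigma,\qquad\lambda(p)=[\langle x_0,x_2\rangle]\sigma$$

for a generic $\sigma$. Since $x_1$ is local, $x_1\sigma\neq x_0\sigma$. But $c'_{j,2}$ proves $\lambda(p.2)$, so $x_1\sigma=x_0\sigma$ by Lemma A.5(b). This is a contradiction. Hence $X$ contains $e_1,\dots,e_k$, and the degree is exactly $k$.

**(ii)** Take $\mathit{Mgt}(e')=[\langle x,x\to x\rangle]$, and let $f$ be a gadget with MGT $[\langle x,y\rangle]\to[z]$. Then $d'$ proves $G=[z]$. Lemma A.5 gives the stated bounds on the degree and the formula size, and the construction has $O(kb)$ lines.

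Every formula proved by $e'_k$ has height at least $b^k$, and hence at least $b^k$ distinct subterms. Every presentation of $d'$ contains such a formula. ∎

#### Simulating a Machine

We use deterministic two-stack machines, which simulate one-tape Turing machines with constant overhead per step [7]. States and stack symbols are both numbered $1,\dots,g$. The transition function $\delta$ is total. A transition $\delta(q,\beta,\gamma)=(q',u_1,u_2)$ leads from the configuration $(q,\beta w_1,\gamma w_2)$ to $(q',u_1w_1,u_2w_2)$.

On input $\omega$, the run $C_0,C_1,\dots$ starts in $C_0=(q_0,\#,\omega\#)$, where $\#$ is a bottom marker. We may assume that the stacks never become empty and that the accepting state is never left.

Encodings by formulas are defined as follows.

- A formula encodes the number $i\in\{1,\dots,g\}$ if it has the form $\langle t_1,\dots,t_g,t_i\rangle$.
- Every formula encodes the empty word. The formula $\langle t,t'\rangle$ encodes the word $\beta w$ if $t$ encodes the number $\beta$ and $t'$ encodes the word $w$.
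- A triple encodes a configuration if its components encode the state and the two stack contents.

The encodings of an object are the instances of a single formula, its *code*, which uses separate variables for each number. The code of a word $u$ ends in a tail variable. We write $\mathrm{code}(u;L)$ if this variable is $L$.

Using new variables for every occurrence of a code, apart from the displayed tail variables, define

$$
\begin{aligned}
Z_{q,\beta,\gamma}&=\langle\mathrm{code}(q'),\mathrm{code}(u_1;L_1),\mathrm{code}(u_2;L_2)\rangle,
&&\text{where }\delta(q,\beta,\gamma)=(q',u_1,u_2),\\
Y_{q,\beta}&=\langle Z_{q,\beta,1},\dots,Z_{q,\beta,g},y\rangle,\\
V_q&=\langle Y_{q,1},\dots,Y_{q,g},\xi_2\rangle,\\
s&=\big\langle\langle V_1,\dots,V_g,\xi_1\rangle,\langle\xi_1,L_1\rangle,\langle\xi_2,L_2\rangle\big\rangle.
\end{aligned}
$$

Let $\mathit{Mgt}(e')=[\langle s,y\rangle]$, so that $\rho$ consists of the pairs $(s\theta,y\theta)$.

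**Lemma A.6.** *Let $C'$ be the successor of $C=(q,\beta w_1,\gamma w_2)$.*

*(a) If $t$ encodes $C$ and $(t,t')\in\rho$, then $t'$ encodes $C'$.*

*(b) If $t'$ encodes $C'$, then $(t,t')\in\rho$ for some $t$ that encodes $C$.*

*Proof.* (a) Let $t=s\theta$ and $t'=y\theta$. The first component of $t$ encodes $q$, so $\xi_1\theta=V_q\theta$. This formula encodes $\beta$, so $\xi_2\theta=Y_{q,\beta}\theta$. That formula encodes $\gamma$, so $y\theta=Z_{q,\beta,\gamma}\theta$. Since $L_i\theta$ encodes $w_i$, it follows that $t'$ encodes $C'$.

(b) Choose $\theta$ on the variables of $Z_{q,\beta,\gamma}$ so that $Z_{q,\beta,\gamma}\theta=t'$. Then $L_i\theta$ encodes $w_i$. Extend $\theta$ by setting, in this order,

$$y\theta=t',\qquad\xi_2\theta=Y_{q,\beta}\theta,\qquad\xi_1\theta=V_q\theta,$$

and leave all other variables unchanged. This is not circular, since $y$ occurs in no $Z$, the variable $\xi_2$ in no $Y$, and $\xi_1$ in no $V$. Now $\xi_2\theta$ encodes $\gamma$, $\xi_1\theta$ encodes $\beta$, and the first component of $s\theta$ encodes $q$. So $t=s\theta$ is as required. ∎

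Let $\mathit{acc}=\langle\langle t_1,\dots,t_g,z\rangle,z_1,z_2\rangle$, where $t_q=z$ for the accepting state and $t_q=(z\to z)$ for all other states. The terms $z$ and $z\to z$ are not unifiable. Hence a configuration is encoded by some instance of $\mathit{acc}$ if and only if it is accepting.

It remains to supply the input. Start with a gadget for $[L]$, and apply gadgets with the MGTs $[L]\to[\langle\mathrm{code}(\beta),L\rangle]$ as major premises. After $|\omega|+1$ detachments we obtain a D-term with MGT $[\mathrm{code}(\omega\#)]$. Use it as the minor premise of a gadget with MGT

$$[L]\to\Big(\big[\big\langle\langle\mathrm{code}(q_0),\mathrm{code}(\#;L'),L\rangle,\mathit{acc}\big\rangle\big]\to[o]\Big),$$

where $o$ is a new variable. Let $f$ be the resulting D-term. Its MGT is

$$[\langle\mathrm{code}(C_0),\mathit{acc}\rangle]\to[o],$$

in which $\mathrm{code}(C_0)$, $\mathit{acc}$ and $o$ share no variable. The gadgets depend only on the machine. As before, $f$ does not contain $e$, because $e$ is larger than the gadgets and none of the major premises just used is $\mathsf{any}$.

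By Lemma A.5(b), $d'$ has a labeling if and only if $\rho^{b^k}$ relates an encoding of $C_0$ to an instance of $\mathit{acc}$. By Lemma A.6, applied forwards and backwards along the run, this holds if and only if $C_{b^k}$ is accepting. In that case $d'$ proves $G=[o]$. Together with Lemma A.5(c), this gives:

> **(∗)** If the machine accepts $\omega$ within $b^k$ steps, the instance has degree at most $k+1$. Otherwise its degree is infinite.

Put $\nu=|\omega|+1$. For a fixed machine, the canonical presentation of $d$ has $O(kb+\nu)$ lines. Its formulas have $O(b+\nu)$ symbols, even when written as trees. It can be computed, with one unification per line, in time $O((k+b+\nu)^{c_0})$, where the exponent $c_0$ does not depend on the machine.

#### Proof of Theorem 9(iii) and (iv)

**(iii)** Let $j=\lfloor(k-3)/2\rfloor$, and suppose that $k\geq28$ and $j\geq c_0$. By the time hierarchy theorem [3, 4], some language is decidable on multitape Turing machines in time $O(\nu^{j+1})$ but not in time $O(\nu^j)$. By the quadratic one-tape simulation, a two-stack machine decides it within $(c\nu)^{2j+2}$ steps, for some integer constant $c\geq2$.

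Carry out the construction with $b=c\nu$ and with $2j+2$ levels. By (∗), members of the language yield instances of degree at most $2j+3\leq k$, and nonmembers yield instances of infinite degree. These instances have length $O(\nu^3)$ and are computed in time $O(\nu^{c_0})$.

A machine as described in (iii) would therefore decide the language in time $O(\nu^{c_0}+\nu^{3k/7})$. Since $3k/7\leq(k-4)/2\leq j$, this is $O(\nu^j)$, a contradiction.

**(iv)** For membership in EXPTIME, run Revise with $X$ the set of all inner lines. By Theorem 5 this decides the problem in time $N^{O(n)}$.

For hardness, every language in EXPTIME is decided by a two-stack machine within $2^{\pi(\nu)}$ steps, for some polynomial $\pi$. With $b=2$ and $k=\pi(\nu)$, the construction is a polynomial-time reduction, by (∗) and Theorem 5(i). ∎
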